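# On the Classification of Dependent Processes by Their Asymptotic Overfit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic overfit of a bounded class of functions is the limit of the largest gap between its sample averages and its expectations. Two stationary β-mixing processes with the same marginal and no repeated values give every countable bounded class the same overfit if and only if their samples of size \(n\) can be coupled to agree, apart from order, in all but \(o(n)\) points. A complete invariant is the law of the cluster of observations that depend singularly on a given one, and inequalities between overfits correspond to invariant embeddings of clusters. When the clusters are finite, processes with equal overfit are exact rearrangements of one another. In particular, every stationary β-mixing process in \(\mathbb R^d\) with joint densities is an i.i.d. sequence read in a different order.

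*Key Words:* uniform convergence, asymptotic overfit, absolutely regular processes, coupling, orbit equivalence.

## 1 Introduction

Let \(X=\{X_i\}\) be a stationary ergodic process with marginal distribution \(P\), and let \(\mathcal F\) be a countable, uniformly bounded class of functions. The worst error made by the sample averages of \(\mathcal F\) converges almost surely to a constant,
\[
\eta(\mathcal F,X)=\lim_{n\to\infty}\ \sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n f(X_i)-Pf\Big|. \tag{1}
\]
The class is *uniformly convergent* when this constant is zero. Nobel and Dembo (1990) proposed \(\eta\) as a measure of asymptotic overfit, and showed that it bounds the limiting excess risk of empirical risk minimization over \(\mathcal F\).

Suppose that a classification rule is to be trained on one of two sources of data, \(X\) and \(Y\), with the same marginal. Each rule has the same risk under both sources, so only the dependence distinguishes them. When is \(\eta(\mathcal F,X)\le\eta(\mathcal F,Y)\) for every class of loss functions? When are the two constants always equal?

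One case is known. Nobel and Dembo proved that uniform convergence passes from an i.i.d. process \(Y\) to any absolutely regular (β-mixing) process \(X\) with the same marginal, and their argument gives the inequality for this pair. Later work has dealt mainly with whether \(\eta\) vanishes, and how quickly the limit is reached. Nobel (1995) and Adams and Nobel (2013) showed that the i.i.d. theory does not extend to all ergodic processes. Adams and Nobel (2010) and van Handel (2013) studied classes that converge uniformly under every ergodic process. Rates and central limit theorems under mixing appear in Yu (1994), Karandikar and Vidyasagar (2002), Deb and Mukherjee (2024), and Dedecker et al. (2026).

We answer both questions for absolutely regular processes *without ties*, meaning that \(X_i\ne X_j\) almost surely for \(i\neq j\). No mixing rate or entropy condition is assumed.

Section 2 reduces the comparison of any two ergodic processes with the same nonatomic marginal to a packing problem (Theorem 1). In Section 3 we group the observations into *clusters*, which record the singular part of their dependence. An i.i.d. sequence and a Gaussian autoregression both have one-point clusters. The overlapping pairs used in time series prediction form a single infinite cluster.

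Section 4 shows that, for the processes we consider, the overfit of \(X\) never exceeds that of \(Y\) exactly when the cluster of \(Y\) embeds in the cluster of \(X\) (Theorem 2). Our main results are in Section 5. Equality of overfits, equality of cluster laws, and asymptotic equality of the unordered samples are equivalent (Theorem 3). If the clusters are finite, these conditions hold exactly when one process is a stationary rearrangement of the other (Theorem 4). Section 6 gives applications, and shows that finiteness cannot be dropped from Theorem 4 and that strong mixing cannot replace absolute regularity.

Theorem 1 follows the separation method of Blackwell (1953) and Strassen (1965). The invariance required of an embedding is a form of the mass transport principle (Aldous and Lyons (2007)). Theorem 4 is proved by successive approximation, in the manner of Dye (1959) and of the classification of weak Bernoulli processes by entropy (Friedman and Ornstein (1970)). Unlike the maps in those theorems, ours must leave every observed value unchanged. The closest result we know is due to Tsirelson (2006), who coupled certain random countable sets, including the Brownian local minima, to coincide with an infinite i.i.d. sample. His coupling is not required to be stationary, and does not control sample averages.

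## 2 The Overfit Constant and the Comparison of Ergodic Processes

Observations take values in a standard Borel space carrying a nonatomic probability \(P\). We identify this space with \([0,1]\). A *process* is a two-sided, strictly stationary sequence with marginal \(P\). A *class* is a nonempty, countable, uniformly bounded family of Borel functions. Probability spaces are enlarged whenever additional randomness is needed.

Let \(T\) be the shift, \((T^sX)_i=X_{i+s}\), and let \([n]=\{1,\dots,n\}\). For a finite set or tuple \(I\) of indices, \(X_I\) is the corresponding vector and \(X(I)=\sum_{i\in I}\delta_{X_i}\) is the unordered sample. We identify finite sets with their counting measures and write \(|\mu|\) for the total variation norm. Put
\[
\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}\Big|\int (f-Pf)\,d\mu\Big|,\qquad M=\sup_{f\in\mathcal F}\sup_x|f(x)-Pf|,
\]
so that \(\|\mu\|_{\mathcal F}\le M|\mu|\). The following is a consequence of the subadditive ergodic theorem (Steele (1978); Nobel and Dembo (1990), Lemma 1).

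**Lemma A** *If \(X\) is ergodic, the limit (1) exists almost surely, and*
\[
\eta(\mathcal F,X)=\lim_n \tfrac1nE\|X([n])\|_{\mathcal F}=\inf_n \tfrac1nE\|X([n])\|_{\mathcal F}.
\]

**Definition:** An *\(m\)-packing* of \(X\) is a family of Borel weights \(w(t,X)\ge0\), \(t\in\mathbb Z^m\), such that \(w(t+s,X)=w(t,T^sX)\) for \(s\in\mathbb Z\), and
\[
\frac1m\sum_{a=1}^m\ \sum_{t:\,t_a=0}w(t,X)\le1\quad\text{a.s.} \tag{2}
\]
Here \(s\) is added to each coordinate of \(t\). The *intensity* of the packing is the measure
\[
\kappa=E\sum_{t:\,t_a=0}w(t,X)\,\delta_{X_t}
\]
on \([0,1]^m\). By stationarity it does not depend on \(a\), and \(|\kappa|\le1\).

A packing distributes the observations, fractionally, among \(m\)-tuples. The set \(\mathcal K_m\) of intensities is convex. It is also closed under passage to smaller nonnegative measures, since \(w(t,X)\) may be multiplied by any \([0,1]\)-valued function of \(X_t\).

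**Theorem 1** *Let \(X\) and \(Y\) be ergodic processes with the same nonatomic marginal, and let \(Q_m\) be the law of \(Y_{[m]}\). Then \(\eta(\mathcal F,X)\le\eta(\mathcal F,Y)\) for every class \(\mathcal F\) if and only if, for every \(m\) and every \(\epsilon>0\), some \(m\)-packing of \(X\) has intensity \(\kappa\le Q_m\) with \(|\kappa|\ge1-\epsilon\).*

**Proof:** Given such a packing, write
\[
X([n])=\frac1m\sum_{t\in[n]^m}w(t,X)\,X(t)+\rho_n .
\]
By (2) the measure \(\rho_n\) is nonnegative, and by stationarity \(E|\rho_n|/n\to1-|\kappa|\). The triangle inequality gives
\[
\eta(\mathcal F,X)\le \tfrac1mE\|Y([m])\|_{\mathcal F}+M\epsilon .
\]
Sufficiency now follows from Lemma A.

Suppose that the condition fails for some \(m\). Consider the densities of those members of \(\mathcal K_m\) that are absolutely continuous with respect to \(Q_m\). They form a convex set, closed under truncation at \(1\), and hence at positive distance from the constant \(1\) in \(L_1(Q_m)\). By the Hahn–Banach theorem there are a function \(g\) with \(|g|\le1\) and a number \(c\) such that
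\[
\int g\,d\kappa\le c<\int g\,dQ_m \tag{3}
\]
for these members.

We adjust \(g\) in three ways. Since \(\kappa\) may be restricted to \(\{g>0\}\), we can replace \(g\) by its positive part. Next, set \(g=0\) on a \(Q_m\)-null set carrying the singular parts of the laws of all the vectors \(X_t\). Then (3) holds for every \(\kappa\in\mathcal K_m\). Finally, use Lusin's theorem to set \(g=0\) outside a large compact set on which it is continuous. This preserves (3) and makes \(g\) upper semicontinuous. Let \(4\delta=\int g\,dQ_m-c\).

Let \(\mathcal F\) consist of the dyadic step functions \(f\), with rational values in \([0,m]\), such that \(Pf\le\delta\) and
\[
\frac1m\sum_{a=1}^m f(y_a)\le m-g(y)+\delta\qquad\text{for all }y\in[0,1]^m. \tag{4}
\]
By Lemma A,
\[
\eta(\mathcal F,Y)\le m-\int g\,dQ_m+\delta=m-c-3\delta .
\]

For \(x\in[0,1]^n\), let \(V(x)\) be the maximum of \(\sum_{t\in[n]^m}w_tg(x_t)\) over nonnegative weights satisfying \(\frac1m\sum_a\sum_{t:t_a=i}w_t\le1\) for all \(i\in[n]\). The feasible polytope does not depend on \(x\), so an optimal vertex \(w_t(x)\) can be chosen measurably. Set \(w_t=0\) outside \([n]^m\). Then
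\[
w(t,X)=\frac1n\sum_s w_{t-s}(X_{s+1},\dots,X_{s+n})
\]
is a packing, and (3) gives \(EV(X_{[n]})\le cn\).

By linear programming duality there are \(h_i\ge0\) with \(\sum_i h_i\le V(x)\) and \(\frac1m\sum_a h_{t_a}\ge g(x_t)\) for all \(t\in[n]^m\). These inequalities survive if we truncate each \(h_i\) at \(m\), and then replace it by the least \(h_j\) with \(x_j=x_i\). Choose rationals \(v_i\in[0,m-h_i]\) within \(\delta\) of \(m-h_i\), equal at equal points. Let \(f=v_i\) on the dyadic interval of order \(r\) containing \(x_i\), and let \(f=0\) elsewhere.

For large \(r\) this function is well defined, and \(Pf\le\delta\) because \(P\) is nonatomic. If every \(y_a\) lies in one of the chosen intervals, then (4) holds for large \(r\) by upper semicontinuity at the finitely many points \(x_t\). Otherwise the left side of (4) is at most \(m-1\). Thus \(f\in\mathcal F\), and
\[
\frac1n\sum_{i=1}^n f(x_i)-Pf\ge m-\frac{V(x)}n-2\delta .
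\]
It follows that \(\eta(\mathcal F,X)\ge m-c-2\delta>\eta(\mathcal F,Y)\). □

## 3 Clusters of Absolutely Regular Processes

Let \(\beta(r)\) be the largest difference, over events, between the joint law of \((X_i)_{i\le0}\) and \((X_i)_{i\ge r}\) and the product of their laws. The process is *absolutely regular* if \(\beta(r)\to0\). Such a process is ergodic. From now on all processes are without ties. By Poincaré recurrence, this already forces \(P\) to be nonatomic.

Let \(\mu\) be a finite measure on \([0,1]^I\), with \(I\) finite, and let \(\sigma\) be a partition of \(I\). Say that \(\sigma\) *splits* \(\mu\) if \(\mu\ll\bigotimes_{B\in\sigma}\alpha_B\) for some probabilities \(\alpha_B\) on \([0,1]^B\). In that case \(\mu\) is also absolutely continuous with respect to the product of its own marginals \(\mu_B\), because its density vanishes almost everywhere that a marginal density does.

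Splitting is inherited by absolutely continuous measures, by marginals, and by coarser partitions. It is preserved by countable sums of finite total mass, as one sees by mixing the \(\alpha_B\). If both \(\sigma\) and \(\sigma'\) split \(\mu\), then so does their common refinement, since \(\mu\ll\bigotimes_{B\in\sigma}\mu_B\) and the restriction of \(\sigma'\) splits each \(\mu_B\).

**Lemma 1** *Given \(X\) and \(Y\) without ties, there is a Borel rule assigning to each finite \(A\subset[0,1]\) a partition \(\pi(A)\) of \(A\), with the following properties for both processes. Call a nonempty set \(A\)* linked *if \(\pi(A)=\{A\}\), and transfer partitions and linkedness from \(X(I)\) to the index set \(I\).*

*a. For each finite \(I\), each partition \(\sigma\) of \(I\), and each event \(H\), the measure \(\mathbb P(X_I\in\cdot\,,H)\) is split by \(\sigma\) if and only if \(\pi(X(I))\) refines \(\sigma\) almost surely on \(H\).*

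*b. Almost surely, for every finite \(I\), the blocks of \(\pi(X(I))\) are linked and each linked subset of \(I\) lies in one block.*

**Proof:** Let \(\lambda_k\) be a mixture, with positive weights, of the laws of \(X_t\) and \(Y_t\) over all \(k\)-tuples \(t\) of distinct integers. Closure under countable sums gives, for each partition \(\sigma\) of \([k]\), a largest set \(S_\sigma\), modulo null sets, on which \(\lambda_k\) is split by \(\sigma\).

For almost every \(x\), the family \(\{\sigma:x\in S_\sigma\}\) is nonempty and closed under coarsening and common refinement. Let \(\pi(x)\) be its finest member. By uniqueness of the sets \(S_\sigma\), this choice commutes almost everywhere with permutations of coordinates. Applying it to increasing tuples therefore defines a rule on sets.

The measure in part a is equivalent to the restriction of \(\lambda_k\) to some set. It is therefore split by \(\sigma\) exactly when it is carried by \(S_\sigma\). This proves a.

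On the event \(\{\pi(X(I))=\sigma\}\), the law of each subvector \(X_J\) is split by the restriction of \(\sigma\). By a, the set \(J\) is not linked if it meets two blocks. Now restrict further to the event that a given block \(B\) has a given nontrivial partition \(\pi(X(B))\). The resulting law of \(X_I\) is absolutely continuous with respect to the product of its marginals over \(\sigma\), and its marginal on \(B\) splits. So it is split by a partition strictly finer than \(\sigma\). By a, this event is null. □

Part a shows that the linked index sets of \(X\) are almost surely independent of the choice of rule. By part b, the union of two intersecting linked sets is linked. Lying in a common linked set is therefore an equivalence relation on \(\mathbb Z\). Its classes, and the corresponding sets of values, are the *clusters* of \(X\). We write \(c(X)\subset\mathbb Z\) for the cluster of \(0\), and \(C(X)\subset[0,1]\) for its set of values.

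Say that a set of integers *jumps* the interval \((s,s+r)\) if it misses this open interval and has points on both sides of it.

**Lemma 2** *The probability that some linked set jumps \((0,r)\) is at most \(\beta(r)\). Consequently*
\[
\mathbb P\{\text{some linked }I\text{ has }0\in I,\ |I|\le k,\ I\not\subset(-kr,kr)\}\le2k\beta(r). \tag{5}
\]

**Proof:** By the Lebesgue decomposition there is an event of probability at least \(1-\beta(r)\) on which the joint law of \((X_i)_{i\le0}\) and \((X_i)_{i\ge r}\) is absolutely continuous with respect to the product law. By Lemma 1a, almost surely on this event no set that jumps \((0,r)\) is linked. A set as in (5) must jump one of the \(2k\) intervals \((ar,(a+1)r)\), \(-k\le a<k\). □

Let \(N_k(X)\) be the union of the linked sets of at most \(k\) values that contain \(X_0\). If \(X\) is absolutely regular, (5) shows that every \(N_k(X)\) is almost surely finite. The sequence
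\[
\zeta(X)=(N_1(X),N_2(X),\dots)
\]
is then a random element of a standard Borel space. It determines, and is determined by, the cluster \(C(X)\) together with its *root* \(X_0\). Its distribution is the *cluster law* of \(X\).

Clusters may be infinite, so we shall cut them into finite pieces.

**Definition:** A *parcelling* of \(X\) is a random family of disjoint finite subsets of \(\mathbb Z\), jointly stationary with \(X\), such that no linked subset of their union meets two of them. Each member may carry a label from a fixed countable set. Its values and label together form a *parcel*. Let \(O_i\) be the parcel whose least value is \(X_i\), with \(O_i=\emptyset\) if there is none. The *law* of the parcelling is the distribution \(\nu\) of \(O_0\), and its *density* is \(\theta=E|O_0|\).

By stationarity, \(\theta\) is the probability that the index \(0\) is covered.

**Lemma 3** *An absolutely regular process without ties has parcellings of density arbitrarily close to \(1\) in which every parcel is linked.*

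**Proof:** Fix \(p>r\), and let \(U\) be uniform on \([p]\) and independent of \(X\). For each \(s\in U+p\mathbb Z\), discard the gap \((s,s+r)\). Retain the block \([s+r,s+p]\) if no linked set jumps that gap, and discard it otherwise.

A linked set of retained indices lies in one block, since otherwise it would jump the gap preceding its last block. The maximal such sets form a parcelling. Its density is at least \(1-r/p-\beta(r)\). □

We use the following iterated form of the coupling lemma of Berbee (1979).

**Lemma B** *Let \(V_1,\dots,V_N\) be successive blocks of \(X\), with distance at least \(r\) between consecutive blocks. There are independent \(V_1^*,\dots,V_N^*\), with the same individual laws, such that \(\mathbb P(V_b\ne V_b^*)\le\beta(r)\) for every \(b\).*

Given a parcelling, let \(X^L\) be the concatenation of independent copies of \(X_{[L]}\), each copy carrying the parcels whose indices lie in \([L]\). The *discrepancy* between two finite lists of parcels is the total size of the parcels left over when identical parcels are paired off. It satisfies the triangle inequality.

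The next lemma says that the parcels look independent once their order is forgotten. A related effect, for shuffled independent variables with different laws, was studied by Han and Niles-Weed (2024).

**Lemma 4** *Let \(X\) be absolutely regular and without ties, with a parcelling of law \(\nu\) and density \(\theta\). Let \(\epsilon>0\). For every sufficiently large \(L\), and then every sufficiently large multiple \(n\) of \(L\), one can couple \(X\), \(X^L\) and independent parcels \(O_1^*,\dots,O_n^*\) of law \(\nu\) so that*

*a. the expected number of \(i\in[n]\) with \(X_i\neq X_i^L\) is at most \(\epsilon n\);*

*b. the expected discrepancy between the parcels of \(X^L\) in \([n]\) and the list \(O_1^*,\dots,O_n^*\) is at most \(\epsilon n\).*

*In particular, ignoring labels,*
\[
E\Big|X([n])-\sum_{u=1}^nO_u^*\Big|\le(1-\theta+4\epsilon)\,n. \tag{6}
\]

**Proof:** Divide \([n]\) into \(N=n/L\) blocks, remove the last \(r\) indices of each, and apply Lemma B. Complete the independent blocks, with their parcels, using conditional distributions. The expected fraction of disagreements is at most \(r/L+\beta(r)\). This gives a.

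For \(i\in[L]\), let \(O_i^L=O_i\) if the indices of \(O_i\) lie in \([L]\), and let \(O_i^L=\emptyset\) otherwise. Let \(\mu\) be the law of \((O_1^L,\dots,O_L^L)\), and let \(\nu_L\) be the average of its marginals.

Consider an event that specifies the index sets and labels of these parcels, and the positions of their least values. Let \(I\) be the union of the index sets. By Lemma 1b, \(\pi(X(I))\) refines the partition of \(I\) into parcels. By Lemma 1a, that partition splits the law of \(X_I\) on the event. Summing over the countably many such events shows that \(\mu\) is absolutely continuous with respect to a product measure. Hence
\[
\mu\ll\nu_L^{\otimes L}.
\]

Partition the space of parcels into finitely many cells, and let \(\mu'\) be obtained by averaging \(d\mu/d\nu_L^{\otimes L}\) over products of cells. By martingale convergence, the partition can be chosen to make \(|\mu-\mu'|\) as small as we like. Replacing \(N\) independent \(\mu\)-tuples by \(\mu'\)-tuples costs expected discrepancy at most \(2NL^2|\mu-\mu'|\).

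Under \(\mu'\), given their cells, the coordinates are independent, each with the law \(\nu_L\) conditioned on its cell. The same is true of \(NL\) independent draws from \(\nu_L\). In both lists the number of parcels in a cell \(D\) has mean \(NL\nu_L(D)\) and variance \(O(N)\). Generate the two sets of counts first, and then fill each cell in both lists from one common i.i.d. sequence. The expected discrepancy is \(O(\sqrt N)\).

Finally, if \(S\) is independent and uniform on \([L]\), then \(O_S^L\) has law \(\nu_L\) and \(O_S\) has law \(\nu\). Their expected discrepancy tends to zero as \(L\to\infty\), by dominated convergence. Composing these couplings gives b.

For (6), replacing \(X\) by \(X^L\) costs \(2\epsilon n\), removing the uncovered points costs \((1-\theta+\epsilon)n\), and exchanging the lists costs \(\epsilon n\). □

## 4 Comparison of Absolutely Regular Processes

For a pair of paths, let
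\[
E_{ij}=\{i\in c(X),\ j\in c(Y),\ X_i=Y_j\}. \tag{7}
\]

**Definition:** A coupling \(\gamma\) of \(X\) and \(Y\) is an *embedding* of the cluster of \(Y\) in the cluster of \(X\) if \(X_0=Y_0\) and \(C(Y)\subset C(X)\) almost surely, and
\[
T^i\times T^j\ \text{ carries }\ \gamma|_{E_{ij}}\ \text{ to }\ \gamma|_{E_{-i,-j}}\qquad\text{for all }i,j. \tag{8}
\]

Condition (8) says that the coupling looks the same from every point of the smaller cluster.

**Theorem 2** *Let \(X\) and \(Y\) be absolutely regular processes without ties and with the same marginal. Then \(\eta(\mathcal F,X)\le\eta(\mathcal F,Y)\) for every class \(\mathcal F\) if and only if the cluster of \(Y\) embeds in the cluster of \(X\).*

**Proof:** *Sufficiency.* Let \(\gamma\) be an embedding. Give \(Y\) a parcelling from Lemma 3, of law \(\nu\) and density \(\theta\), using an independent \(U\). Its conditional law given \(Y\) commutes with the shift, so (8) remains valid when the parcelling is included.

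The parcel \(O_0\) of \(Y\) lies in \(C(Y)\), so it equals \(X(I)\) for a finite random set \(I\). Put \(q_i(X)=\gamma(i\in I\mid X)\). Let \(B_s\) be the event that \(Y_0\) belongs to a parcel whose least value is \(X_s\). Moving the root to \(X_{-s}\) carries the event \(\{-s\in I\}\) to \(B_s\). Summing (8) over \(j\) therefore gives \(q_{-s}(T^sX)=\gamma(B_s\mid X)\). The events \(B_s\) are disjoint, so
\[
\sum_s q_{-s}(T^sX)\le1\quad\text{a.s.} \tag{9}
\]

Let \(S\) be independent and uniform on \([L]\). Draw a set from the conditional law of \(I\) evaluated at \(T^SX\), and translate it by \(S\) to obtain \(J\). Then \(X(J)\) has law \(\nu\). Let \(Z=X(J)\) if \(J\subset[L]\), and let \(Z=\emptyset\) otherwise. By dominated convergence, \(e_L=E|X(J)-Z|\to0\). By (9) and stationarity,
\[
L\,E[Z\mid X_{[L]}]\le X([L])
\]
as measures. The difference has expected mass \(L(1-\theta+e_L)\).

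Take \(N\) independent copies of \((X_{[L]},Z)\). Jensen's inequality gives
\[
\frac1{NL}E\|X^L([NL])\|_{\mathcal F}\le\frac1NE\Big\|\sum_{u=1}^NO_u^*\Big\|_{\mathcal F}+M(1-\theta+2e_L), \tag{10}
\]
where the \(O_u^*\) are independent with law \(\nu\). The first term on the right converges as \(N\to\infty\), by subadditivity. Applying (6) to \(Y\) shows that its limit is at most \(\eta(\mathcal F,Y)+M(1-\theta)\). By Lemma 4a, the left side tends to \(\eta(\mathcal F,X)\) as \(N\) and then \(L\) tend to infinity. Hence
\[
\eta(\mathcal F,X)\le\eta(\mathcal F,Y)+2M(1-\theta),
\]
and we may let \(\theta\to1\).

For necessity we use a compactness lemma, whose second case will be needed in the next section.

**Lemma 5** *Either let \(E_{ij}\) be given by (7), with \(p_j=\mathbb P(j\in c(Y))\), or let \(E_{ij}=\{X_i=Y_j\}\), with \(p_j=1\). Suppose that the measures \(\gamma_m^{ij}\) on pairs of paths satisfy the following conditions.*

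*a. The marginals of \(\gamma_m^{00}\) are dominated by the laws of \(X\) and \(Y\), and \(|\gamma_m^{00}|\to1\).*

*b. The measure \(\gamma_m^{ij}\) is carried by \(E_{ij}\), is at most \(\gamma_m^{00}\), and is mapped by \(T^i\times T^j\) to \(\gamma_m^{-i,-j}\).*

*c. For every \(j\), \(\ \sup_R\liminf_m\sum_{|i|\le R}|\gamma_m^{ij}|\ge p_j\).*

*Then there is a coupling \(\gamma\) satisfying (8), with \(X_0=Y_0\) almost surely and \(\sum_i\gamma(E_{ij})=p_j\) for all \(j\). Along one subsequence, \(|\gamma_m^{ij}|\to\gamma(E_{ij})\) for all \(i,j\).*

**Proof of Lemma 5:** Attach to each path the \(\{0,1\}\)-valued array recording which pairs of indices share a cluster. The pairs of paths then lie in a compact metric space, on which the shifts are continuous and the sets \(E_{ij}\) are closed. Pass to a subsequence along which every \(\gamma_m^{ij}\) converges weakly, say to \(\gamma^{ij}\).

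By a, the measure \(\gamma=\gamma^{00}\) is a coupling, and the attached arrays are almost surely the correct ones. By b, \(\gamma^{ij}\le\gamma|_{E_{ij}}\). Since \(X\) has no ties, \(\sum_i\gamma(E_{ij})\le p_j\). Condition c now forces \(\gamma^{ij}=\gamma|_{E_{ij}}\), and (8) follows from b by continuity. □

*Necessity.* For each \(m\), Theorem 1 supplies a packing \(w\) with intensity \(\kappa\le Q_m\) and \(|\kappa|\ge1-1/m\). Let \(K_0(y,\cdot)\) be the conditional law of \(Y\) given \(Y_{[m]}=y\), and let \(K_a(y,\cdot)\) be its image under \(T^a\). For \(a\in[m]\) and \(t_a=0\), define
\[
\gamma_{a,t}(dX,dY)=w(t,X)\,\mathbb P(dX)\,K_a(X_t,dY).
\]
Under this measure \(Y_u=X_{t_{a+u}}\) whenever \(a+u\in[m]\). Let \(\gamma_m^{ij}\) be the restriction to the event (7) of
\[
\frac1m\sum\big\{\gamma_{a,t}:\ a,\,a+j\in[m],\ t_a=0,\ t_{a+j}=i\big\}.
\]
Condition a of Lemma 5 follows from (2) and the choice of \(\kappa\). Condition b holds because \(T^i\times T^j\) maps each of these summands \(\gamma_{a,t}\) to \(\gamma_{a+j,\,t-i}\).

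To check c, fix \(j\) and \(\epsilon>0\). Choose \(\ell\) so that, with probability at least \(p_j-\epsilon\), some linked index set \(J\subset[-\ell,\ell]\) of \(Y\) contains \(0\) and \(j\). Put \(k=2\ell+1\).

If \(\ell<a\le m-\ell\), then under \(\gamma_{a,t}\) the values \(Y(J)\) are values of \(X\). Linkedness is a property of the set of values. Their indices in \(X\) therefore form a linked set of at most \(k\) points, containing \(0\) and \(t_{a+j}\). By (5),
\[
\sum_{|i|<kr}|\gamma_m^{ij}|\ge p_j-\epsilon-2k\beta(r)-\frac{k}{m},
\]
where \(\beta\) refers to \(X\). This proves c. The coupling given by Lemma 5 is an embedding, since the identities \(\sum_i\gamma(E_{ij})=p_j\) say that \(C(Y)\subset C(X)\). □

## 5 Classification and Rearrangement

**Theorem 3** *Let \(X\) and \(Y\) be absolutely regular processes without ties and with the same marginal. The following are equivalent.*

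*(i) \(\eta(\mathcal F,X)=\eta(\mathcal F,Y)\) for every class \(\mathcal F\).*

*(ii) \(X\) and \(Y\) have the same cluster law.*

*(iii) There are couplings, one for each \(n\), under which*
\[
\frac1nE\,\big|\{X_1,\dots,X_n\}\,\triangle\,\{Y_1,\dots,Y_n\}\big|\to0 .
\]

**Proof:** That (iii) implies (i) follows from Lemma A and the bound \(\|\mu\|_{\mathcal F}\le M|\mu|\).

Assume (i). Theorem 2 gives embeddings in both directions. Under one of them \(N_k(Y)\subset N_k(X)\) for all \(k\), and under the other the inclusions are reversed. The finite random variables \(|N_k(X)|\) and \(|N_k(Y)|\) thus have the same law. The inclusions under the first embedding must then be equalities almost surely, which proves (ii).

Assume (ii). Let \(\gamma\) be the coupling under which \(\zeta(X)=\zeta(Y)=\zeta\), and \(X\) and \(Y\) are conditionally independent given \(\zeta\). We first verify (8).

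List the points of a cluster as \(e_1(\zeta),e_2(\zeta),\dots\), ordering them by the first \(N_k\) in which they appear and then by value. Moving the root to \(e_a(\zeta)\) defines a partial Borel map \(\Phi_a\) of rooted clusters, which is the same for both processes. Let \(S_a\) be the corresponding shift of paths. Let \(D_{ab}\) be the set of \(\zeta\) for which \(e_a(\zeta)\) exists and the original root is \(e_b(\Phi_a\zeta)\).

For either process, \(S_a\) is a bijection from \(\{\zeta\in D_{ab}\}\) to \(\{\zeta\in D_{ba}\}\), with inverse \(S_b\). It preserves measure, because it is injective and piecewise a power of \(T\). It therefore carries the conditional law given \(\zeta\) to the conditional law given \(\Phi_a\zeta\). Consequently \(S_a\times S_a\) carries \(\gamma|_{\{\zeta\in D_{ab}\}}\) to \(\gamma|_{\{\zeta\in D_{ba}\}}\). Restricting to the event \(X_i=Y_j=e_a(\zeta)\) and summing over \(a\) and \(b\) gives (8).

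Now give \(Y\) a parcelling from Lemma 3, with law \(\nu\) and density at least \(1-\epsilon\). Since \(C(X)=C(Y)\), the parcels in \(C(Y)\) determine a random family of subsets of \(c(X)\). Let \(\Lambda(X)\) be its conditional law given \(X\). Summing (8) over \(j\) shows that, almost surely on \(\{i\in c(X)\}\), the law \(\Lambda(T^iX)\) is the translate of \(\Lambda(X)\) by \(-i\).

Each cluster of \(X\) thus receives a distribution on families of its subsets that does not depend on the choice of root. Given \(X\), sample these families independently for the different clusters. The result is jointly stationary with \(X\). A linked subset of the covered indices lies in one cluster, and hence in one parcel. We have therefore obtained a parcelling of \(X\) with the same law \(\nu\).

Apply (6) to both processes, and join the two couplings along the \(O_u^*\). This gives \(E|X([n])-Y([n])|\le10\epsilon n\) for all large multiples \(n\) of some \(L\). Other values of \(n\) add at most \(2L\). As \(\epsilon\) is arbitrary, (iii) follows. □

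When the clusters are finite, the exceptional points in (iii) can be eliminated by allowing the matching to range over all of \(\mathbb Z\).

**Definition:** \(Y\) is a *stationary rearrangement* of \(X\) if there are a coupling and a random bijection \(\tau:\mathbb Z\to\mathbb Z\), with \(\tau(0)=0\), such that
\[
Y_j=X_{\tau(j)}\qquad\text{for all }j,
\]
and \((T^{\tau(j)}X,T^jY)\) has the same law as \((X,Y)\) for each \(j\).

In this situation the two processes are obtained by evaluating one function along two measure-preserving transformations with the same orbits.

**Theorem 4** *Let \(X\) and \(Y\) be as in Theorem 3, and suppose that the clusters of \(X\) are almost surely finite. Then (i)–(iii) hold if and only if \(Y\) is a stationary rearrangement of \(X\).*

**Proof:** A rearrangement preserves the root and the set of values, so it implies (ii).

Conversely, assume (ii). Given an integer \(n\) and any coupling \(\gamma\), let \(W\) be the union of the sets that are both a cluster of \(X\) contained in \(X([n])\) and a cluster of \(Y\) contained in \(Y([n])\). Put
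\[
\Pi=\{(s,t):X_s=Y_t\in W\},\qquad
a_{ij}=\frac1nE\,\#\{(s,t)\in\Pi:\ (s+i,t+j)\in\Pi\}.
\]
Thus \(a_{00}\) is the expected fraction of points matched, and the other \(a_{ij}\) record their relative positions. We show that almost all points can be matched while relative positions already established are nearly preserved.

**Lemma 6** *Given \((n,\gamma)\) and \(\epsilon>0\), there is a pair \((n',\gamma')\) with \(n'>n\), \(a'_{00}\ge1-\epsilon\), and \(a'_{ij}\ge a_{ij}-\epsilon\) for all \(i,j\).*

**Proof of Lemma 6:** Label \(W\) by the list of pairs in \(\Pi\), in increasing order of value. Let \(U\) be independent and uniform on \([n]\). For each \(s\in U+n\mathbb Z\), independently given \(X\) and \(U\), draw a partner for \(T^sX\) from the conditional law of \(\gamma\). The resulting labelled set \(W\), if nonempty, is made a parcel of \(X\), with indices in \(s+[n]\). Every remaining cluster is made a parcel with a blank label. This is a parcelling of density \(1\). Parcel \(Y\) in the same way, with the roles reversed.

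The two parcellings have the same law. On labelled parcels, both laws are \(1/n\) times the law of the labelled set \(W\). On blank parcels, both are
\[
\mathbb P\{C(X)\in\cdot\,,\ X_0=\min C(X)\}-\frac1nE\sum_{\text{clusters }C\subset W}\delta_C ,
\]
the first term being determined by the common cluster law.

Apply Lemma 4 to both processes, with error \(\delta\) and length \(n'\), and join the couplings along the \(O_u^*\). This defines \(\gamma'\), and with it the matched set \(W'\). By (6), the symmetric difference \(\Delta\) of the two samples satisfies \(E|\Delta|\le8\delta n'\).

Choose \(K\) so that each of \(c(X)\) and \(c(Y)\) lies in \([-K,K]\) with probability at least \(1-\epsilon/16\). For either process, call an index \(s\) typical if its cluster lies in \([s-K,s+K]\) and this interval lies in \([n']\). Suppose that \(x=X_s=Y_t\), with \(s\) and \(t\) typical, and that neither cluster of \(x\) meets \(\Delta\). A finite cluster is a linked set, so each of these two clusters is contained in the other. Hence \(x\in W'\). It follows that
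\[
E(n'-|W'|)\le\frac{\epsilon n'}8+4K+16(2K+1)\delta n'\le\frac{\epsilon n'}4, \tag{11}
\]
provided that \(\delta\) is small and \(n'\) is large.

Call a labelled parcel \(O_u^*\) intact if it is paired with parcels of both \(X^L\) and \(Y^L\), and if \(X=X^L\) and \(Y=Y^L\) on the respective index sets. Labelled parcels have at most \(n\) points, so those that are not intact have expected total size at most \(2(n+1)\delta n'\). The values of an intact parcel occupy, in both \(X\) and \(Y\), translates of the positions recorded in its label.

Among the labels of all the \(O_u^*\), the expected number of entries \((s,t)\) for which \((s+i,t+j)\) occurs in the same label is \(n'a_{ij}\). Each such entry contributes a distinct term to the count defining \(a'_{ij}\), provided that its parcel is intact and both values lie in \(W'\). A value outside \(W'\) spoils at most two entries. By (11),
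\[
a'_{ij}\ge a_{ij}-2(n+1)\delta-\epsilon/2 ,
\]
which suffices when \(\delta\) is small. □

Returning to the theorem, start with any pair and apply Lemma 6 repeatedly. Obtain the \(k\)th pair, of length \(n_k\), with error \(\epsilon_k\), where \(\epsilon_1=1/2\) and \(\epsilon_{k+1}=\epsilon_k/(4n_k)\). Counting the indices \(t\) for which both \(Y_t\) and \(Y_{t+j}\) are matched gives
\[
\sum_{|i|<n_k}a^{(k)}_{ij}\ge1-2\epsilon_k-|j|/n_k .
\]
The errors after stage \(k\) sum to at most \(\epsilon_k/(2n_k)\). So for every \(m\ge k\),
\[
\sum_{|i|<n_k}a^{(m)}_{ij}\ge1-3\epsilon_k-|j|/n_k. \tag{12}
\]
The same bound holds with the roles of the two indices exchanged.

At stage \(m\), define
\[
\gamma_m^{ij}=\frac1{n_m}E\sum\big\{\delta_{(T^sX,\,T^tY)}:\ (s,t)\in\Pi,\ (s+i,t+j)\in\Pi\big\}.
\]
These measures have masses \(a_{ij}^{(m)}\). Each index of \(X\) or \(Y\) occurs at most once in \(\Pi\), so they satisfy conditions a and b in the second case of Lemma 5. Inequality (12) gives condition c.

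Under the limiting coupling, every \(Y_j\) equals some \(X_i\). By the exchanged form of (12), every \(X_i\) equals some \(Y_j\). As there are no ties, this defines the bijection \(\tau\). Summing (8) over \(i\) gives the required invariance. □

## 6 Applications and Examples

For a sample \(x\) of size \(n\), let \(N(x,\epsilon,\mathcal F)\) be the least number of functions needed to approximate every member of \(\mathcal F\) within \(\epsilon\), in the \(L_1\) norm of the empirical distribution.

**Theorem A (Vapnik and Chervonenkis (1981))** *If \(X\) is i.i.d., then \(\eta(\mathcal F,X)=0\) if and only if \(\frac1n\log N(X_{[n]},\epsilon,\mathcal F)\to0\) in probability for every \(\epsilon>0\).*

**Corollary 1** *Let \(X\) be absolutely regular and without ties, and let \(X^*\) be i.i.d. with the same marginal. Then \(\eta(\mathcal F,X)\le\eta(\mathcal F,X^*)\) for every class, and the following are equivalent.*

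*a. Equality holds for every class.*

*b. For every \(k\), the law of \(X_{[k]}\) is absolutely continuous with respect to \(P^{\otimes k}\).*

*c. \(X\) is a stationary rearrangement of \(X^*\).*

*Under these conditions, the equivalence in Theorem A holds for \(X\).*

**Proof:** The clusters of \(X^*\) are single points, so any coupling with \(X_0=X_0^*\) is an embedding. This gives the inequality, which is the one implicit in Nobel and Dembo (1990). By Lemma 1, condition b holds exactly when the clusters of \(X\) are single points. Theorems 3 and 4 give the equivalences.

Suppose that \(\mathcal F\) is bounded by \(K\), so that covering functions may also be taken bounded by \(K\). If two samples differ, after reordering, in at most \(\delta n\) places, then an \(\epsilon\)-cover on one is an \((\epsilon+2K\delta)\)-cover on the other. By Theorem 3(iii), the entropy conditions for \(X\) and \(X^*\) coincide. □

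An absolutely regular process in \(\mathbb R^d\) whose finite-dimensional laws have Lebesgue densities has no ties and satisfies b. For example, a stationary Gaussian autoregression is a rearrangement of independent Gaussian variables.

Rules that use two consecutive patterns lie at the opposite extreme. For them, the overfit determines the entire law of the source.

**Corollary 2** *Let \(V\) and \(V'\) be absolutely regular processes without ties, such that \((V_0,V_1)\) and \((V_0',V_1')\) have the same law. Put \(X_i=(V_i,V_{i+1})\) and \(Y_i=(V_i',V_{i+1}')\). If \(\eta(\mathcal F,X)\le\eta(\mathcal F,Y)\) for every class, then \(V\) and \(V'\) have the same law.*

**Proof:** Consecutive values of \(Y\) share a coordinate, an event that is null under the product of their marginals. They are therefore linked, and \(C(Y)\) is the whole path. By Theorem 2 there is a coupling with \(X_0=Y_0\) under which every value of \(Y\) is a value of \(X\). Since \(V\) has no ties, following the shared coordinates in both directions gives \(V'=V\). □

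**Remark:** Theorem 3(iii) does not refer to a class. Under its couplings, the two empirical risks are close simultaneously for all losses with a given bound. A rule that minimizes empirical risk on one sample therefore minimizes it on the other, up to an error that tends to zero in probability.

We end with two examples. Given \(X\), take two independent copies of it and an independent two-sided sequence of fair coin tosses. Place the first copy, in order, at the times of heads, and the second at the times of tails. In each case put term \(0\) at the first such time \(\ge0\). The resulting process \(\widetilde X\) is stationary. Given the tosses the copies are independent, so by Lemma 1 no linked set meets both. Hence \(X\) and \(\widetilde X\) can be coupled to have the same root and the same cluster of the root.

**Example 1:** *Finiteness cannot be dropped from Theorem 4.* Let \(X_i=(V_i,V_{i+1})\), with \(V\) i.i.d. uniform. The past and future of \(\widetilde X\) are conditionally independent once both copies have been used in the gap between them, so \(\beta(r)\le2^{2-r}\). By Theorem 3, \(X\) and \(\widetilde X\) give every class the same overfit. But the values of \(X\) form one chain of overlapping pairs, while those of \(\widetilde X\) form two. Neither process is a rearrangement of the other.

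**Example 2:** *Under strong mixing, the cluster need not determine the overfit.* Let \(X_i\in\{-1,1\}^{\mathbb N}\) have as coordinates independent, stationary, symmetric Markov chains with correlation \(2^{-r}\) at lag \(r\). Maximal correlation for independent components is the supremum of the individual maximal correlations (see Bradley (2005)). Hence \(X\) is strongly mixing, and conditioning on the tosses in the gap shows that \(\widetilde X\) is too.

By the strong law applied across coordinates, \(X\) has no ties, and the law of every pair \((X_i,X_j)\) is singular with respect to \(P\otimes P\). The intensity of any \(2\)-packing of \(X\) is therefore singular. However, with probability \(1/2\) the terms \(\widetilde X_1\) and \(\widetilde X_2\) come from different copies. An intensity dominated by their joint law thus has mass at most \(1/2\). By Theorem 1, some class has \(\eta(\mathcal F,X)>\eta(\mathcal F,\widetilde X)\).
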